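# Sharp limits of local acceleration by regularization in splitting methods for sparse optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the choice of regularizer can improve the local rate of Douglas–Rachford splitting with a constant stepsize. Under quadratic regularization, the rate is limited by the Friedrichs angle of the optimal support. We construct $n\times n$ transport problems on which this limit is $1-\Theta(n^{-3/2})$, while a tuned entrywise regularizer has the same solution and local rate $1-\Theta(n^{-1/2})$. Conversely, if the zero pattern of the solution is connected, no convex regularizer that is twice continuously differentiable on the identified support gains more than a factor of order $n$. For connected supports we also bound the rate by a spanning tree count. The construction meets both bounds up to constants.

## 1. Introduction

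Douglas–Rachford (DR) splitting solves optimal transport (OT) problems with cheap parallel iterations, and it accepts many regularizers [11, 12]. Lindbäck and Johansson [10] described its local behavior under quadratic regularization through the support graph of the solution. They showed that no stepsize gives a rate below

$$\frac{\cos\theta_F}{\cos\theta_F+\sin\theta_F}=\frac1{1+\tan\theta_F},\tag{1}$$

where $\theta_F$ is a Friedrichs angle determined by that graph. They left the rates of other regularizers for future work.

In this work, we determine up to constants how far (1) can be improved. On a family of bounded-degree trees, reweighting the entries of the quadratic regularizer multiplies the gap between the rate and one by a factor of order $n$. The solution and the order of the work per iteration are unchanged. For suitable marginals, every non-quadratic power regularizer with exponent above one does the same. We prove a matching limit for all convex regularizers that are smooth on the identified support, provided that the zero pattern is connected.

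**Related work.** The Friedrichs angle gives the rate of DR for two subspaces [2] and for locally polyhedral problems [9]. The expression (1) also occurs in quadratically regularized basis pursuit [5]. For general regularizers, the results of [9, 11] give support identification and a linearization, but no rate in terms of the support. Recent Bregman variants [8, 14] are different iterations and are not covered here.

Our analysis turns the question into one about damped oscillators. For positive definite stiffness, the geometric mean of the frequencies is a known limit on the decay rate [7] (see also [1]). We extend this limit to the singular stiffness caused by cycles in the support. Castro and Cox [3] showed that nonconstant damping gives a continuous string arbitrarily fast decay (see also [6]), and we borrow their damping profile $2/x$. The difficulty here is that the system is finite, the graph is unweighted, the damping must be diagonal, and the marginal constraints couple all edges. We resolve this by exact cancellation, one section of the graph at a time, in the spirit of cascade network synthesis [4].

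## 2. Splitting methods with general regularizers

Given marginals $p\in\mathbb R^m_+$, $q\in\mathbb R^n_+$, a cost $C$ and a closed convex proper regularizer $h$, we minimize $f+g$, where

$$f(\gamma)=\langle C,\gamma\rangle+\iota_{\mathbb R_+^{m\times n}}(\gamma)+h(\gamma),\qquad g=\iota_{\{\gamma:\ \gamma1_n=p,\ \gamma^\top1_m=q\}}.$$

For a fixed stepsize $\rho>0$, DR iterates the map

$$T_{\rm DR}(y)=y+\operatorname{prox}_{\rho g}\big(2\operatorname{prox}_{\rho f}(y)-y\big)-\operatorname{prox}_{\rho f}(y).$$

Let $y^\star$ be a fixed point and let $\gamma^\star=\operatorname{prox}_{\rho f}(y^\star)$. The support graph $\mathcal G$ has nodes $[m]\sqcup[n]$ and one edge for each of the $d$ positive entries of $\gamma^\star$. The zero pattern $\bar{\mathcal G}$ has the same nodes and one edge for each zero entry. Let $T_1$ be the space of matrices supported on $\mathcal G$, and $T_2$ the space of matrices with zero row and column sums.

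**Local model.** We assume throughout:

> **(A)** $\operatorname{prox}_{\rho f}$ maps a neighborhood of $y^\star$ into $T_1$, and $h|_{T_1}$ is $C^2$ near $\gamma^\star$.

The first part is support identification. For $h\in C^1$ it follows from strict complementarity, since the multipliers of the zero entries in the proximal problem depend continuously on $y$ and so remain positive.

Define the following positive semidefinite operators on $T_1$:

$$D=\rho\nabla^2(h|_{T_1})(\gamma^\star),\qquad Q=P_{T_1}P_{T_2}|_{T_1},\qquad S=I-Q.$$

The projection $P_{T_2}$ centers rows and columns, so

$$\langle x,Sx\rangle=\tfrac1n\|x1_n\|^2+\tfrac1m\|x^\top1_m\|^2-\tfrac1{mn}(1_m^\top x1_n)^2.\tag{2}$$

Write the nonzero eigenvalues of $S$ as $\sin^2\theta_1\le\dots\le\sin^2\theta_N$. Then $\theta_1=\theta_F$ and $N\le m+n-1$.

As in [10], the *local rate* $\zeta(M)$ is the largest modulus of an eigenvalue $\lambda\ne1$ of the derivative $M=T_{\rm DR}'(y^\star)$. All proofs are given in the appendix.

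**Proposition 1** *Under (A), $M$ exists and $\|M\|\le1$. A number $\lambda\notin\{0,1\}$ is an eigenvalue of $M$ if and only if $z=1-1/\lambda$ is a root of $\det\mathcal P$, where*

$$\mathcal P(z)=z^2Q+zD+S.$$

*All roots satisfy $\operatorname{Re}z\le0$. If $\mathcal G$ is a spanning tree, then $1$ is not an eigenvalue of $M$.*

Thus the graph supplies the mass $Q$ and the stiffness $S$, and the regularizer supplies the damping $D$. For $h=\frac\alpha2\|\gamma\|_F^2$, the determinant has the factor $z^2\cos^2\theta_F+\rho\alpha z+\sin^2\theta_F$. One of its roots has modulus at most $\tan\theta_F$, which recovers (1).

## 3. Graph characterization of the attainable rates

We first bound what any regularizer can achieve.

**Theorem 2** *Assume (A) and let $\bar{\mathcal G}$ be connected. For every convex $h$ and every $\rho>0$,*

$$\frac1{\zeta(M)}-1\ \le\ \min\Big\{\tfrac52N\tan\theta_F,\ \Big(\prod_{i=1}^N\tan\theta_i\Big)^{1/N}\Big\}.$$

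The first term limits the gain over (1) to a factor $\frac52(m+n)$. The second has a combinatorial form. Let $\operatorname{st}(\cdot)$ count spanning trees, and let $\delta=d/(mn)$.

**Corollary 3** *If $\mathcal G$ is also connected, then*

$$\frac1{\zeta(M)}-1\le\left(\frac{\operatorname{st}(\mathcal G)}{\operatorname{st}(\bar{\mathcal G})}\right)^{\frac1{2(m+n-1)}}.$$

*If, in addition, at most a quarter of the entries in each row and column of $\gamma^\star$ are positive, then*

$$\zeta(M)\ge\frac{\sqrt{1-\delta}}{\sqrt{1-\delta}+\sqrt\delta}.\tag{3}$$

The stepsize heuristic of [10] rests on the estimate $\sin^2\theta_F\approx\delta$. Substituting it into (1) gives exactly the right-hand side of (3). On these supports, the rate that the heuristic predicts is therefore a limit for every convex regularizer satisfying (A).

**Attaining the limits.** Our main result shows that regularizers acting separately on each entry can reach both bounds up to constants.

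**Theorem 4** *There are constants $c,c'>0$ and, for infinitely many $n$, spanning trees $\mathcal G_n$ of $K_{n,n}$ with uniformly bounded degrees and $\tan\theta_F\le c'n^{-3/2}$, such that the following holds.*

*i) Take any unregularized problem with a strictly complementary solution whose support is $\mathcal G_n$. There are weights $\alpha_{ij}>0$ and a stepsize such that $h(\gamma)=\frac12\sum\alpha_{ij}\gamma_{ij}^2$ leaves the solution unchanged, satisfies (A), and gives*

$$\zeta(M)\le1-cn^{-1/2}.$$

*ii) For every $\kappa>1$ with $\kappa\ne2$, there is such a problem on which the same holds with $h(\gamma)=\alpha\sum|\gamma_{ij}|^\kappa$ for some $\alpha>0$.*

Together with Theorem 2, this shows that $\tan\theta_F=\Theta(n^{-3/2})$ and $1-\zeta(M)=\Theta(n^{-1/2})$ in these examples. The largest possible gain over (1) is thus of order $n$.

The tree is a long path with many short legs attached to every second node. The coupling across such a node vanishes at one value of $z$. We tune three weights per section so that, at this value, the pivot of Gaussian elimination has a double zero and the coupling through the last term of (2) also vanishes. Elimination then creates no poles, and the pivots stay under control however long the path is.

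**Iteration counts.** The Friedrichs angle still causes a delay, but the delay need not multiply $\log(1/\epsilon)$. Let $k_\epsilon=\min\{k:\|M^k\|\le\epsilon\}$.

**Corollary 5** *On the supports $\mathcal G_n$, for $0<\epsilon\le1/2$:*

- *uniform quadratic regularization has $k_\epsilon=\Omega(n^{3/2}\log(1/\epsilon))$ for every stepsize;*
- *every convex regularizer satisfying (A) has $k_\epsilon=\Omega(n^{3/2}+\sqrt n\log(1/\epsilon))$ for every stepsize;*
- *the choices in Theorem 4 have $k_\epsilon=O(n^{3/2}+\sqrt n\log(1/\epsilon))$.*

## 4. Conclusions and outlook

The bound (1) does not extend to other entrywise regularizers. They can beat it by a factor of order $n$, and under our assumptions no convex regularizer can do better.

These results concern the linearized iteration with a constant stepsize. The weights in Theorem 4 come from the implicit function theorem and are tuned to one family of trees. We do not claim that the gain survives perturbations of the weights, or that it is available on every support. Characterizing the supports on which entrywise regularizers reach the spanning tree bound is left open.

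## References

[1] M. D. Arnold, O. V. Gendelman, and V. Zharnitsky. Critical damping in linear system with two degrees of freedom: surprises and pitfalls. *arXiv:2608.08656*, 2026.

[2] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 185:63–79, 2014.

[3] C. Castro and S. J. Cox. Achieving arbitrarily large decay in the damped wave equation. *SIAM J. Control Optim.*, 39:1748–1755, 2001.

[4] S. Darlington. Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics. *J. Math. and Phys.*, 18:257–353, 1939.

[5] L. Demanet and X. Zhang. Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit. *Math. Comp.*, 85:209–238, 2016.

[6] P. Freitas, N. Hefti, and P. Siegl. The damped wave equation with singular damping. *arXiv:2002.03440*, 2020.

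[7] P. Freitas and P. Lancaster. On the optimal value of the spectral abscissa for a system of linear oscillators. *SIAM J. Matrix Anal. Appl.*, 21:195–208, 1999.

[8] D. Hou and K.-C. Toh. A logarithmic-dual-update Bregman ADMM for optimal transport. *arXiv:2610.08087*, 2026.

[9] J. Liang, J. Fadili, and G. Peyré. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *J. Optim. Theory Appl.*, 172:874–913, 2017.

[10] J. Lindbäck and M. Johansson. Graph-theoretic perspectives on splitting methods for sparse optimal transport. *OPT2025: Workshop on Optimization for Machine Learning*, 2025.

[11] J. Lindbäck, Z. Wang, and M. Johansson. Bringing regularized optimal transport to lightspeed: a splitting method adapted for GPUs. *NeurIPS*, 2023.

[12] V. V. Mai, J. Lindbäck, and M. Johansson. A fast and accurate splitting method for optimal transport: analysis and implementation. *ICLR*, 2022.

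[13] O. Szehr, D. Reeb, and M. M. Wolf. Spectral convergence bounds for classical and quantum Markov processes. *Comm. Math. Phys.*, 333:565–595, 2015.

[14] Y. Xu and S. Ma. GPU-accelerated Bregman Douglas–Rachford splitting for discrete optimal transport. *arXiv:2610.04715*, 2026.

## Appendix A. Linearization—Proof of Proposition 1

By (A), for $y$ near $y^\star$ the point $\gamma=\operatorname{prox}_{\rho f}(y)$ solves

$$\gamma+\rho P_{T_1}C+\rho\nabla(h|_{T_1})(\gamma)=P_{T_1}y.$$

Its derivative at $y^\star$ is $J=(I+D)^{-1}P_{T_1}$, and $0\preceq J\preceq I$. Hence

$$M=P_{T_2^\perp}+(P_{T_2}-P_{T_2^\perp})J=\tfrac12\big(I+(2P_{T_2}-I)(2J-I)\big)\tag{4}$$

has norm at most one.

Factor $\lambda P_{T_2}+(\lambda-1)P_{T_2^\perp}$ out of $\lambda I-M$. Its determinant is $\lambda^{mn}z^{m+n-1}$. By the identity $\det(I-AB)=\det(I-BA)$, the remaining determinant is

$$\frac{\det\big(I+D-Q/\lambda+S/(\lambda-1)\big)}{\det(I+D)}.$$

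Since $I=Q+S$, the matrix in the numerator is $zQ+D+S/z$. Therefore

$$\det(\lambda I-M)=\lambda^{mn}z^{m+n-1-d}\,\frac{\det\mathcal P(z)}{\det(I+D)}.$$

For a spanning tree, $d=m+n-1$ and $\ker S=T_1\cap T_2=\{0\}$, so this expression is nonzero at $\lambda=1$.

Finally, if $\mathcal P(z)x=0$ with $\|x\|=1$, then

$$(x^*Qx)z^2+(x^*Dx)z+x^*Sx=0.\tag{5}$$

The coefficients are nonnegative and not all zero, so $\operatorname{Re}z\le0$. ■

## Appendix B. Limits for all regularizers—Proofs of Theorem 2 and Corollary 3

Elements of $T_2^\perp$ have the form $(u_i-v_j)_{ij}$. Such a matrix is zero if it vanishes on the connected graph $\bar{\mathcal G}$. Thus $Q\succ0$.

The subspace $\ker D\cap\ker S$ is invariant under $Q,D,S$ and contributes only roots at zero, so we remove it. After a congruence by $Q^{-1/2}$ and an orthogonal change of basis,

$$\mathcal P(z)=z^2I+z\begin{bmatrix}D_{11}&D_{10}\\D_{01}&D_{00}\end{bmatrix}+\begin{bmatrix}\Omega^2&0\\0&0\end{bmatrix},$$

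where $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_N)$ and $\omega_i=\tan\theta_i$. The middle matrix is positive semidefinite. The block $D_{00}$, which may be empty, has eigenvalues $e_1\ge\dots\ge e_s>0$. Dividing the last $s$ rows by $z$ gives

$$\det\mathcal P(z)=z^s\Big(\prod_je_j\prod_i\omega_i^2+O(z)\Big).\tag{6}$$

There are therefore $2N+s$ nonzero roots.

**Roots due to cycles.** Let $\mu_j(t)$ be the $j$th smallest eigenvalue of the symmetric matrix $\mathcal P(-t)$. At $t=e_j$, its quadratic form is nonpositive on the span of the first $j$ eigenvectors of $D_{00}$. Thus $\mu_j(e_j)\le0$. Since $\mu_j(t)\to\infty$, there is $t_j\ge e_j$ with $\mu_j(t_j)=0$.

If $k$ of the $t_j$ coincide, the kernel there has dimension at least $k$, and the root has multiplicity at least $k$. We may hence list the nonzero roots as $-t_1,\dots,-t_s,z_1,\dots,z_{2N}$.

**The remaining roots.** For $t>0$, the matrix $\mathcal P(t)-\operatorname{diag}(t^2I+\Omega^2,0)$ is positive semidefinite. Taking the Schur complement of the lower right block gives

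$$\det\mathcal P(t)\ge t^s\prod_j(t+e_j)\prod_i(t^2+\omega_i^2).$$

Divide by the lowest-order term in (6):

$$\prod_j\Big(1+\frac t{t_j}\Big)\prod_{i=1}^{2N}\Big(1-\frac t{z_i}\Big)\ge\prod_j\Big(1+\frac t{e_j}\Big)\prod_{i=1}^N\Big(1+\frac{t^2}{\omega_i^2}\Big).$$

Put $z_{\min}=\min_i|z_i|$. Since $t_j\ge e_j$,

$$\Big(1+\frac t{z_{\min}}\Big)^{2N}\ge\prod_{i=1}^N\Big(1+\frac{t^2}{\omega_i^2}\Big)\qquad\text{for all }t>0.$$

Letting $t\to\infty$ gives $z_{\min}\le(\prod_i\omega_i)^{1/N}$. Taking $t=2\omega_1$ gives $\exp(4N\omega_1/z_{\min})\ge5$, so $z_{\min}\le\frac52N\omega_1$. By Proposition 1, $\zeta(M)\ge1/(1+z_{\min})$. This proves Theorem 2.

**Spanning trees.** Parametrize $w\in T_2^\perp$ by $w_{ij}=u_i-v_j$ with $v_n=0$. The forms $\|w\|^2$, $\|P_{T_1}w\|^2$ and $\|P_{T_1^\perp}w\|^2$ are the reduced Laplacians of $K_{m,n}$, $\mathcal G$ and $\bar{\mathcal G}$. The compression of $P_{T_1}$ to $T_2^\perp$ has the same nonzero eigenvalues as $S$. For connected $\mathcal G$ we get $N=m+n-1$, and the matrix-tree theorem gives

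$$\prod_i\sin^2\theta_i=\frac{\operatorname{st}(\mathcal G)}{\operatorname{st}(K_{m,n})},\qquad\prod_i\cos^2\theta_i=\frac{\operatorname{st}(\bar{\mathcal G})}{\operatorname{st}(K_{m,n})}.$$

This proves the first part of Corollary 3.

Under the sparsity assumption, (2) and Cauchy–Schwarz give $\|S\|\le1/2$. Also $\operatorname{tr}S=N\delta$. The function $x\mapsto\log(x/(1-x))$ is concave on $(0,1/2]$, so $(\prod_i\tan^2\theta_i)^{1/N}\le\delta/(1-\delta)$ (Ky Fan's inequality). This yields (3). ■

## Appendix C. The construction—Proof of Theorem 4

Take a path, the *spine*, whose nodes are alternately *hubs* $0,\dots,L$ (sources) and *connectors* $1,\dots,L$ (targets). Connector $j$ lies between hubs $j-1$ and $j$. Attach one leaf to each spine node. Attach $b$ paths of length two, the *legs*, to each hub.

The nodes split into adjacent pairs, so $m=n=b(L+1)+2L+1$. All degrees are at most $b+3$. We will fix $b$ and let $L\to\infty$.

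Put $(-1)^i\sin\frac{\pi i}{2L+1}$ on the $i$th spine edge and zero elsewhere. Since $S\succ0$, testing (2) on this vector gives

$$\sin\theta_F\le\frac{\pi}{(2L+1)\sqrt n}=O(n^{-3/2}).$$

We use a diagonal $D$ with entries $R_e/(2\sqrt{nb})$, where

$$R_e=\begin{cases}r_j&\text{on both spine edges at connector }j,\\2bt_j&\text{on the inner edges of the legs at hub }j,\\4b\tau_j&\text{on the outer edges of these legs},\\1&\text{on the remaining edges}.\end{cases}$$

Set $\sigma=2\sqrt{nb}\,z$.

**Lemma 6** *There are $b$ and $c_0>0$ such that, for all large $L$, some positive $r_j,t_j,\tau_j$ place every root of $\det\mathcal P$ in $\operatorname{Re}\sigma<-c_0$.*

We prove the lemma in five steps and then deduce the theorem.

### Step 1. Reduction to a chain

Write

$$\eta=\frac1b,\quad\nu=\frac1{4nb},\quad\chi=1-z^2=1-\nu\sigma^2,\quad a=\frac\eta{2\chi},\quad Z_e=\frac{\sigma^2+R_e\sigma}2.$$

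Let $s_v=1$ on sources and $s_v=-1$ on targets. Consider the complex quadratic form

$$F(x,\phi,\mu)=\sum_{e=(i,j)}\big[Z_ex_e^2+2x_e(\phi_i-\phi_j)\big]-a\sum_v(\phi_v+s_v\mu)^2+4na\mu^2.$$

To *eliminate* variables means to take a Schur complement. This preserves nondegeneracy when the pivot is nonzero, which we check in Step 4. By (2), eliminating $\phi$ and then $\mu$ leaves $2nb\,x^\top\mathcal P(z)x$. We now eliminate in another order.

Say that node $v$ carries the triple $(A,B,E)$ if its own term is $-(A\phi_v^2+2B\phi_v\mu+E\mu^2)$. Initially it carries $(a,s_va,a)$. If $v$ is a leaf with edge $e$, eliminating $(x_e,\phi_v)$ has pivot $-(1+Z_eA)$ and adds

$$\Big(\frac A{1+Z_eA},\ \frac B{1+Z_eA},\ E-\frac{Z_eB^2}{1+Z_eA}\Big)\tag{7}$$

to the triple of its neighbor.

*Legs.* Define

$$g_j=\Big(1+\frac{\tau_j\sigma+\eta\sigma^2/4}\chi\Big)^{-1},\qquad A_j^\circ=\frac{1+g_j}{2\chi},\qquad B_j^\circ=-\frac{1-g_j}{2\chi},$$

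$$\ell_j=1+(t_j\sigma+\eta\sigma^2/2)A_j^\circ.$$

By two applications of (7), the $b$ legs add to hub $j$ the triple

$$\Big(\frac{A_j^\circ}{\ell_j},\ \frac{B_j^\circ}{\ell_j},\ A_j^\circ-\frac{(t_j\sigma+\eta\sigma^2/2)(B_j^\circ)^2}{\ell_j}\Big).\tag{8}$$

*Leaves on the spine.* A spine node $v$ and its leaf together contribute $(A_*,s_vB_*,A_*)$, where

$$g_*=\big(1+a(\sigma^2+\sigma)/2\big)^{-1},\qquad A_*=a(1+g_*),\qquad B_*=a(1-g_*).$$

*Connectors.* Let $Z_j=(\sigma^2+r_j\sigma)/2$, and let $\phi_j$ now denote the variable of hub $j$. Orient the two spine edges at connector $j$ along the spine, and write their variables as $\xi'\pm x'/2$. Their terms are

$$2Z_j\xi'^2+2\xi'\Phi+\tfrac12Z_jx'^2+2x'(\bar\phi-\phi_{\rm conn}),$$

where $\Phi=\phi_{j-1}-\phi_j$ and $\bar\phi=(\phi_{j-1}+\phi_j)/2$. Rule (7) eliminates $(x',\phi_{\rm conn})$ with pivot $-e_j$, where $e_j=1+Z_jA_*/2$.

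Now use $\bar\phi^2=\frac12(\phi_{j-1}^2+\phi_j^2)-\frac14\Phi^2$. Each adjacent hub receives $A_*/(2e_j)$ and $-B_*/(2e_j)$ in its first two entries. Apart from a multiple of $\mu^2$, what remains is

$$2Z_j\xi'^2+2\xi'\Phi+\frac{A_*}{4e_j}\Phi^2=X_j\xi_j^2+2\xi_j\Phi,$$

where

$$X_j=(\sigma^2+r_j\sigma)e_j,\qquad\xi_j=\frac{\xi'}{\sqrt{e_j}}+\frac{A_*\Phi}{4e_j(1+\sqrt{e_j})}.$$

*Hubs.* Put $\omega_j=\frac1{2e_j}+\frac1{2e_{j+1}}$, omitting the term of a missing connector. The first two entries at hub $j$ are

$$A_j=A_j^\circ/\ell_j+(1+\omega_j)A_*,\qquad B_j=B_j^\circ/\ell_j+(1-\omega_j)B_*.$$

Eliminating $\phi_j$ produces $(\xi_j-\xi_{j+1}+B_j\mu)^2/A_j$, with $\xi_0=\xi_{L+1}=0$. The form has become

$$\sum_{j=1}^LX_j\xi_j^2+\sum_{j=0}^L\big[k_j(\xi_j-\xi_{j+1})^2+2\psi_j(\xi_j-\xi_{j+1})\mu\big]+\Gamma\mu^2,\tag{9}$$

where $\Gamma$ collects all coefficients of $\mu^2$, and

$$k_j=\frac{\ell_j}{A_j^\circ+\ell_j(1+\omega_j)A_*},\qquad\psi_j=\frac{B_j^\circ+\ell_j(1-\omega_j)B_*}{A_j^\circ+\ell_j(1+\omega_j)A_*}.\tag{10}$$

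### Step 2. Tuning the weights

In Steps 2 and 3 we use (10) for the half-infinite chain $j\ge0$. We fix $t_0=1/2$ and regard $\eta,\nu,\tau_0$ as independent small real parameters. At $\eta=\nu=0$,

$$X_j=\sigma^2+r_j\sigma,\qquad k_j=1+t_j\sigma+\frac{\tau_j\sigma}{2+\tau_j\sigma},\qquad\psi_j=-\frac{\tau_j\sigma}{2+\tau_j\sigma}.\tag{11}$$

For all parameters, $X_j(0)=\psi_j(0)=0$. Moreover $k_0(0)=(1+\frac32\eta)^{-1}$, and $k_j(0)=(1+2\eta)^{-1}$ for $j\ge1$. By induction, the pivots obtained by eliminating $\xi_1,\xi_2,\dots$ at $\sigma=0$ are

$$\Delta_j=k_j(0)+\Big(\sum_{i<j}k_i(0)^{-1}\Big)^{-1}=\frac1{1+2\eta}+\frac1{j(1+2\eta)-\eta/2}.$$

For $j\ge1$, we seek real numbers $r_j,t_j,\tau_j,\beta_j$ and power series

$$K_j=k_j(0)+\sigma v_j(\sigma),\qquad U_j=\Delta_j+\sigma u_j(\sigma),\qquad W_j=\sigma w_j(\sigma)$$

such that

$$\begin{aligned}
(1+\beta_j\sigma)K_j&=k_j,\\
(1+\beta_j\sigma)^2U_j&=X_j+k_{j-1}+k_j-K_{j-1}^2/U_{j-1},\\
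(1+\beta_j\sigma)W_j&=\psi_j-\psi_{j-1}+K_{j-1}W_{j-1}/U_{j-1}.
\end{aligned}\tag{12}$$

The fractions are omitted for $j=1$. All three equations hold automatically at $\sigma=0$, so we divide them by $\sigma$.

By (11), at $\eta=\nu=\tau_0=0$ there is a *base solution* with $u=v=w=0$, $\tau=0$ and

$$\bar\beta_j=\bar t_j=\sqrt{\frac j{j+1}},\qquad\bar r_j=\frac2{\bar t_j}-\bar t_j-\bar t_{j-1}\ge\frac2{\sqrt{j(j+1)}}\ge\frac{\sqrt2}j.\tag{13}$$

Here $\bar t_0=1/2$, and the first inequality uses $\bar t_{j-1}\le\bar t_j$.

*Spaces.* Let $\mathcal V$ and $\mathcal V_0$ be the spaces of real sequences $(x_j)_{j\ge1}$ with finite norms

$$\|x\|_{\mathcal V}=\sup_j|x_j|+\sup_{j\ge2}j^2|x_j-x_{j-1}|,\qquad\|x\|_{\mathcal V_0}=\sup_jj^2|x_j|.$$

Then $\mathcal V$ is a Banach algebra, $\mathcal V_0$ is a module over it, and index shifts are bounded on both. Taking differences, with $x_0=0$, is an isomorphism from $\mathcal V$ to $\mathcal V_0$. The sequences $1/j$, $\bar\beta$, $1/\bar\beta$ and $\bar r$ lie in $\mathcal V$.

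For a constant $\varrho>1$, let $\mathcal V[\sigma]$ be the Banach algebra of series $\sum_ix^{(i)}\sigma^i$ with norm $\sum_i\|x^{(i)}\|_{\mathcal V}\varrho^i$. Define $\mathcal V_0[\sigma]$ likewise. We take

$$r,t,\tau,\beta\in\mathcal V,\qquad u,v\in\mathcal V[\sigma],\qquad w\in\mathcal V_0[\sigma].$$

Every denominator in (10), in the quantities entering it, and in (12) is invertible in $\mathcal V[\sigma]$ at the base solution. Near that solution, the residual of (12) divided by $\sigma$ is therefore an analytic map of the unknowns and parameters into $\mathcal V[\sigma]^2\times\mathcal V_0[\sigma]$.

*The derivative.* Put $\dot s_j=\dot t_j+\dot\tau_j/2$, and omit terms with index zero. By (11), the derivative in the unknowns at the base solution has components

$$\begin{aligned}
\text{(a)}\quad&(1+\bar\beta_j\sigma)\dot v_j+\dot\beta_j-\dot s_j,\\
\text{(b)}\quad&(1+\bar\beta_j\sigma)^2\dot u_j+2\Delta_j(1+\bar\beta_j\sigma)\dot\beta_j-\dot r_j-\dot s_j-\dot s_{j-1}+\frac{2\dot v_{j-1}}{\Delta_{j-1}}-\frac{\dot u_{j-1}}{\Delta_{j-1}^2},\\
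\text{(c)}\quad&(1+\bar\beta_j\sigma)\dot w_j+\tfrac12(\dot\tau_j-\dot\tau_{j-1})-\frac{\dot w_{j-1}}{\Delta_{j-1}}.
\end{aligned}$$

We claim that it is an isomorphism when $\varrho$ is large. The operator $\mathsf BH=(H-H(0))/\sigma$ has norm $1/\varrho$. Every series $H$ in either space has a unique decomposition

$$H=H_0+(1+\bar\beta\sigma)\,\mathsf DH,\qquad\mathsf D=\sum_{i\ge1}(-1)^{i-1}\bar\beta^{-i}\mathsf B^i,$$

with remainder $H_0$ independent of $\sigma$. Here $\|\mathsf D\|=O(1/\varrho)$. Prescribe the values of (a)–(c) and solve as follows.

1. Apply $\mathsf D$ to (c). This removes $\dot\tau$ and leaves an operator $I+O(1/\varrho)$ acting on $\dot w$, which determines $\dot w$. The remainder determines the differences of $\dot\tau$ in $\mathcal V_0$, and hence $\dot\tau\in\mathcal V$.
2. The quotient and remainder of (a) determine $\dot v$ and $\dot\beta-\dot s$.
3. Apply $\mathsf D^2$ to (b). This removes $\dot\beta,\dot r,\dot s$ and leaves an operator $I+O(1/\varrho^2)$ acting on $\dot u$, which determines $\dot u$. The two remainders determine first $\dot\beta$, and with it $\dot s$ and $\dot t$, and then $\dot r$.

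Each step has a unique solution that depends boundedly on the data. This proves the claim.

Fix such a $\varrho$. The implicit function theorem gives a solution of (12) that depends analytically on $(\eta,\nu,\tau_0)$ near zero.

### Step 3. Positivity

Differentiate the solution with respect to $\tau_0$ at zero. Component (c), now with $\dot\tau_0=1$, gives $\dot w=0$ and $\dot\tau_j=1$. Hence, uniformly in $j$,

$$\tau_j=\tau_0+O(\tau_0^2+\eta+\nu),\qquad t_j=\bar t_j+O(\tau_0+\eta+\nu).$$

Choose $\tau_0>0$ small and then $b$ large. Since $\nu\le\eta$, these choices do not depend on $L$. They ensure that $R_e\ge1$ off the spine.

The weights $\bar r_j$ tend to zero, so a uniform error bound does not give $r_j>0$. However, sequences in $\mathcal V$ converge, and we can let $j\to\infty$ in (12). With $\pi=(1+\beta_\infty\sigma)^2U_\infty$, we obtain near $\sigma=0$ that $\pi=X_\infty+2k_\infty-k_\infty^2/\pi$. Equivalently,

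$$(\pi-k_\infty)^2=\sigma(\sigma+r_\infty)\,e_\infty\,\pi.$$

The left side vanishes to even order at zero, while $e_\infty(0)\pi(0)\ne0$. Thus $r_\infty=0$. Summing differences from infinity gives

$$|r_j-\bar r_j|\le\|r-\bar r\|_{\mathcal V}\sum_{i>j}i^{-2}\le\frac{\|r-\bar r\|_{\mathcal V}}j.$$

By (13), $r_j\ge1/j$ once the parameters are small.

### Step 4. No roots with $|\sigma|\le1/2$

Use these weights on the finite tree. In this step, $o(1)$ denotes a quantity that tends to zero with $\tau_0+\eta$, uniformly in $j$, $L$ and $|\sigma|\le1/2$.

We have $a\ne0$. The quantities $g_j,g_*,e_j$ are $1+o(1)$, and both $\ell_j$ and $1/A_j$ are $1+\bar t_j\sigma+o(1)$. Since $|1+\bar t_j\sigma|\ge1/2$, all eliminations in Step 1 are valid.

Next, $4na=2(L+1)(1+o(1))$. By (8), the legs of each hub contribute $-1+o(1)$ to $\Gamma$. All other contributions are $o(1)$ per hub. Therefore $\Gamma=(L+1)(1+o(1))$.

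Eliminate $\xi_1,\dots,\xi_L$ from (9) in order. The pivots $\pi_j$ and the coefficients $y_j$ of $2\xi_j\mu$ satisfy

$$\pi_j=X_j+k_{j-1}+k_j-\frac{k_{j-1}^2}{\pi_{j-1}},\qquad y_j=\psi_j-\psi_{j-1}+\frac{k_{j-1}y_{j-1}}{\pi_{j-1}},$$

again without the fractions for $j=1$. By (12) and induction, for $j<L$ we have exactly

$$\pi_j=(1+\beta_j\sigma)^2U_j,\qquad y_j=(1+\beta_j\sigma)W_j.$$

Hub $L$ lacks a connector on its right. This changes $k_L$ and $\psi_L$, and hence $\pi_L$ and $y_L$, by $O(\eta)$. For every $j\le L$ it follows that

$$\pi_j=(\sigma+1/\bar t_j)^2+o(1),\qquad y_j=o(1).$$

In particular $|\pi_j|\ge1/5$. The last pivot is

$$\Gamma-\sum_jy_j^2/\pi_j=(L+1)(1+o(1))\ne0.$$

Thus $F$ is nondegenerate and $\mathcal P(z)$ is invertible. We now fix $\tau_0$ and $b$ so that Steps 2–4 hold.

### Step 5. No other roots near the imaginary axis

Constants in this step may depend on $b$ but not on $L$. Suppose that $\mathcal P(z)x=0$ with $\|x\|=1$, $|\sigma|>1/2$ and $|\operatorname{Re}\sigma|\le c_0\le1/4$. Then $z$ is not real, so (5) gives

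$$|z|^2=\frac{x^*Sx}{x^*Qx},\qquad\sum_eR_e|x_e|^2=2|\operatorname{Re}\sigma|\,x^*Qx\le2c_0.$$

For large $L$ we have $\|S\|\le2(b+3)/n\le1/4$. Hence $|\sigma|=O(1)$, $|Z_e|=O(1)$ and $|a|=\Theta(1)$. Since $R_e\ge1$ off the spine, the part of $x$ off the spine has norm $O(\sqrt{c_0})$.

Let $\Sigma_v$ be the sum of $x$ over the edges at $v$, and let $\bar x=n^{-1}\sum_ex_e$. By (2), each edge $e=(i,j)$ satisfies

$$aZ_ex_e+\Sigma_i+\Sigma_j-\bar x=0.\tag{14}$$

The vector of sums $\Sigma_v$ at nodes off the spine has norm $O(\sqrt{c_0})$. We now apply (14) three times.

1. On the outer edges of the legs, it gives $\sqrt L\,|\bar x|=O(\sqrt{c_0})$.
2. On the edges joining spine nodes to their leaves, it shows that the vector of sums at spine nodes has norm $O(\sqrt{c_0})$.
3. On the spine, where $|Z_e|\ge\frac12|\operatorname{Im}\sigma|^2\ge\frac3{32}$, it shows that the spine part of $x$ has norm $O(\sqrt{c_0})$.

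For small $c_0$, this contradicts $\|x\|=1$. Since all roots have $\operatorname{Re}\sigma\le0$, Lemma 6 follows. ■

### Realizing the damping

By Proposition 1 and Lemma 6, the positive diagonal matrix $D$ gives

$$\zeta(M)\le\Big(1+\frac{c_0}{2\sqrt{nb}}\Big)^{-1}\le1-cn^{-1/2}.$$

For *i)*, let $h_0(\gamma)=\frac12\sum D_{ij}\gamma_{ij}^2$, where $D_{ij}$ is the diagonal entry for edge $(i,j)$, and $D_{ij}=1$ off the tree.

For *ii)*, take $\gamma^\star_{ij}$ proportional to $D_{ij}^{1/(\kappa-2)}$ on the tree and zero elsewhere, with total mass one. Let $p,q$ be its marginals, and let $C$ be zero on the tree and one elsewhere. Then $\gamma^\star$ is a strictly complementary solution of the unregularized problem. Let $h_0$ be the positive multiple of $\sum|\gamma_{ij}|^\kappa$ whose Hessian on $T_1$ at $\gamma^\star$ is $D$.

In both cases, set $h=h_0/\rho$ and solve

$$u_i+v_j=C_{ij}+\rho^{-1}\partial_{ij}h_0(\gamma^\star)$$

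on the tree. As $\rho\to\infty$, the sums $u_i+v_j$ converge to those of the unregularized dual solution. For large $\rho$, the inequalities $u_i+v_j<C_{ij}$ therefore persist off the tree, where $\partial_{ij}h_0(\gamma^\star)=0$.

Thus $\gamma^\star$ is a strictly complementary solution of the regularized problem, and (A) holds at the fixed point $y^\star=\gamma^\star+\rho(u1_n^\top+1_nv^\top)$. Its damping matrix is $D$, which proves Theorem 4. ■

## Appendix D. Iteration counts—Proof of Corollary 5

Since $\|M^k\|\ge\zeta(M)^k$, the bound (1) gives the first claim. Similarly, (3) with $\delta=(2n-1)/n^2$ gives $k_\epsilon=\Omega(\sqrt n\log(1/\epsilon))$ for every regularizer. Corollary 3 applies for large $n$ because the degrees are bounded.

For the delay, take a unit $x\in T_1$ with $Sx=\sin^2\theta_F\,x$, and set

$$w=\frac{P_{T_2}x-\cos^2\theta_F\,x}{\sin\theta_F\cos\theta_F}.$$

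Then $w\in T_1^\perp$, $\|w\|=1$ and $\|P_{T_2}w\|=\sin\theta_F$. By (4), $Mw-w=-P_{T_2}w$. Since $\|M\|\le1$, it follows that $\|M^kw\|\ge1-k\sin\theta_F$. Hence $k_\epsilon\ge1/(2\sin\theta_F)=\Omega(n^{3/2})$, which completes the second claim.

For the upper bound we use a standard Blaschke product argument (see e.g. [13]). Let $r=1-cn^{-1/2}\ge1/4$, which bounds the spectral radius of $M$. By (4), $\operatorname{rank}M\le2(2n-1)$, so the minimal polynomial of $M$ has degree at most $4n$. Let $B$ be the finite Blaschke product with the same zeros, so that $B(M)=0$.

On $|\lambda|=\sqrt r$, each factor of $B$ has modulus at least

$$\frac{\sqrt r-r}{1-r^{3/2}}=\frac{\sqrt r}{1+\sqrt r+r}\ge\frac14.$$

The function $\xi\mapsto(1-B(\xi)/B(\lambda))/(\lambda-\xi)$ is analytic on the closed unit disc, and its value at $M$ is $(\lambda I-M)^{-1}$. Since $\|M\|\le1$, von Neumann's inequality bounds the norm of this value by the maximum of the function's modulus on the unit circle. That maximum is at most $2\cdot4^{4n}/(1-\sqrt r)$. Cauchy's formula on $|\lambda|=\sqrt r$ now gives

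$$\|M^k\|\le\frac{2\cdot4^{4n}}{1-\sqrt r}\,r^{k/2}.$$

Therefore $k_\epsilon=O\big(\sqrt n\,(n+\log(1/\epsilon))\big)$. ■
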